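\documentclass[11pt]{article}

\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\fs}{(\R^L)^V}
\newcommand{\LP}{\mathrm{LP}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Diffusion Methods with Two-Sided Bounds for Pairwise Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Felzenszwalb and Svaiter gave a contraction map whose fixed point is
  a factored lower bound on the energy of a Markov random field.
  Their theorem does not control the quality of the bound, which can
  be too small by a factor linear in the number of vertices.  We
  strengthen the theorem with converse inequalities.  We give two new
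  diffusions on the same space of beliefs, with the same contraction
  factor and the same lower bound property.  As the discount vanishes,
  the first is within two logarithmic factors of the minimum energy
  for Potts models.  The second reaches the minimum for all submodular
  models and the linear programming bound for all binary models.  For
  arbitrary costs we determine, up to a doubly logarithmic factor, how
  close a local contraction in a sum norm can come to the linear
  programming bound.  With a fixed number $k\ge3$ of labels and
  sensitivity $\Lambda$ to the local costs, the best error per edge is
  $O(1/\log\Lambda)$ and $\Omega(1/(\log\Lambda\log\log\Lambda))$.
  For order-preserving maps it is bounded away from zero.
\end{abstract}

\section{Introduction}

Image restoration, stereo matching and related tasks are often solved
by minimizing an energy with one term for each item and one term for
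each related pair of items.  Message passing is a common approach, but
on graphs with cycles it may oscillate or depend on its starting point.

Felzenszwalb and Svaiter \cite{FS} removed both difficulties with a
non-linear diffusion $T$.  Their main theorem states that $T$ is a
contraction on every graph, and that its fixed point bounds the energy
from below by a sum of local terms.  Here we ask how tight the bound
from such a map can be.  The map $T$ discards the cost that an edge is
unable to transmit.  We show that keeping this cost at the sending
vertex leads to approximation guarantees, and we find the limits of
the approach for general costs.

\subsection{Basic Definitions and Overview of Results}

Let $G=(V,E)$ be a simple connected graph with $n\ge2$ vertices and
neighborhoods $N(i)$, and let $L$ be a set of $k\ge2$ labels.  Given
non-negative costs $g_i$ and $h_{ij}(a,b)=h_{ji}(b,a)$, the energy of
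$x\in L^V$ is
\[
  F(x)=\sum_{i\in V}g_i(x_i)+\sum_{\{i,j\}\in E}h_{ij}(x_i,x_j),
  \qquad F^*=\min_x F(x).
\]
We measure the pairwise costs by
\[
  \omega_{ij}=\max_{a,b}h_{ij}(a,b),\qquad
  \omega_i=\sum_{j\in N(i)}\omega_{ij},\qquad
  W=\sum_{\{i,j\}\in E}\omega_{ij}.
\]
We assume $\omega_{ij}>0$, since other edges can be deleted.  The
local polytope relaxation minimizes the expected cost over
distributions $\mu_i$ on $L$ and couplings $\mu_{ij}$ of $\mu_i$ and
$\mu_j$.  Its value is denoted by $\LP$.

A field of beliefs $\varphi\in\fs$ is a \emph{factored lower bound} if
\begin{equation}\label{eq:valid}
  \sum_{i\in V}\varphi_i(x_i)\le F(x)\qquad\forall x\in L^V.
\end{equation}
Its \emph{value} is $B=\sum_i\min_\tau\varphi_i(\tau)$.  Then
$B\le F^*$, and $B+\varphi_i(\tau)-\min\varphi_i$ is a lower bound on
the max-marginal $\min\{F(x):x_i=\tau\}$.

Let $p\in(0,1)$ and $q=1-p$.  For transition probabilities $w_{ij}$
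on $G$, the map of \cite{FS} is
\[
  (T\varphi)_i(\tau)=pg_i(\tau)+\sum_{j\in N(i)}\min_{a\in L}
  \Big(\frac p2h_{ij}(\tau,a)+qw_{ji}\varphi_j(a)\Big).
\]
It is a $q$-contraction for
$\norm{\varphi}_{\infty,1}=\sum_i\norm{\varphi_i}_\infty$, and its
fixed point satisfies (\ref{eq:valid}).

We define two maps $U$ and $R$ on $\fs$.  For every graph and all
costs, each is a $q$-contraction in both a sum norm and a maximum
norm, and its fixed point satisfies (\ref{eq:valid}).  An iteration
takes time $O(|E|k)$ for $U$ and $O(|E|k^2)$ for $R$.

In Section~\ref{sec:U} we study $U$, which preserves order as $T$
does.  For Potts costs, with arbitrary edge weights and local costs,
we prove
\begin{equation}\label{eq:introU}
  B\le F^*\le O\big(\log k\,\log(2+W/B)\big)\,
  \Big(B+W\sqrt{(p/q)\log k}\Big).
\end{equation}
A randomized rounding of the fixed point achieves the upper bound in
expectation.

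In Section~\ref{sec:R} we study $R$.  If each $h_{ij}$ is submodular
or supermodular, which is always the case when $k=2$, we prove
\begin{equation}\label{eq:introR}
  B\le\LP\le B+\tfrac12W\sqrt{p/q}.
\end{equation}
If all are submodular we can replace $\LP$ by $F^*$.  In that case,
once $p$ is below an explicit threshold, minimizing each belief
recovers the optimal labeling whenever it is unique.

In Section~\ref{sec:general} we allow arbitrary costs.  For every
$t$ we give a local $\frac12$-contraction in a sum norm, on a larger
state space, whose fixed point satisfies (\ref{eq:valid}) and
\[
  B\le\LP\le B+14W\sqrt{k\ln k}/t.
\]
Its sensitivity to the local costs is $2^{O(t)}$, while that of $T$,
$U$ and $R$ is at most $k$.  We prove that exponential growth is
necessary as soon as $k\ge3$, and that no order-preserving local
contraction approaches $\LP$.  Both obstructions hold for Potts costs
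with five labels.  So (\ref{eq:introR}) cannot be extended to Potts
models by a local map of bounded sensitivity.

\subsection{Example}

Let $G$ be a cycle with $n=2s$ vertices, $s\ge2$.  There are two
labels, and an edge costs $1$ if its labels differ.  Two opposite
vertices are \emph{marked}.  They prefer different labels, and each
pays $1$ if its preference is violated.  All other costs are zero, so
$F^*=1$ and $W=n$.  With $w_{ij}=\frac12$, the fixed point $\varphi$
of $T$ has
\[
  B\le 4/n\qquad\text{for every }p.
\]
To see this, let $\mu_i$ be distributions on $L$ that interpolate
linearly along the cycle between the two preferred labels.  Put
$Q=\sum_{i,a}\mu_i(a)\varphi_i(a)\ge B$.  In each minimum defining
$(T\varphi)_i(\tau)$, take the preferred label if $j$ is marked and
$\tau$ otherwise.  At an unmarked vertex $\mu_j$ is the average of its
neighbors, so this choice gives $Q\le 2p/s+qQ$.

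On the same example, for sufficiently small $p$, (\ref{eq:introU})
gives $B=\Omega(1/\log n)$ for $U$, and (\ref{eq:introR}) gives a
value arbitrarily close to $1$ for $R$.

\subsection{Related Work}

The closest work is \cite{FS}, together with the non-backtracking
version of Grim and Felzenszwalb \cite{GF}.  Both prove contraction on
arbitrary graphs.  Neither gives an approximation guarantee for $F$.

Other methods work with the dual of the local polytope relaxation
\cite{Werner}.  Max-sum diffusion converges \cite{VW}, but its fixed
points need not be unique or optimal.  Smoothed methods approach $\LP$
\cite{JGK,LPBJ}, and a quadratic term gives a unique solution and
linear convergence in the Euclidean norm \cite{MMS}.
Theorem~\ref{th:barrier} shows that the sum and maximum norms of
\cite{FS} behave very differently.  These norms bound the effect of a
change in the data independently of $n$, and contraction in a maximum
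norm gives convergence under asynchronous updates \cite{BT}.  The
sensitivity lower bounds of \cite{FHY} concern solutions of
combinatorial problems.  Ours concern the value of a linear program.

For Potts costs, graph cuts \cite{BVZ} and linear programming
\cite{KT} achieve a factor of $2$.  We do not improve that ratio.  Our
results concern what the fixed point of a contraction can certify.
Diffusing the costs of each label separately is an old technique in
stereo \cite{SS}, for which we know of no earlier guarantee like
(\ref{eq:introU}).  Our rounding uses the random order and threshold
of \cite{CKR}, and backwards analysis \cite{Seidel}.

The scalar diffusion below is a smoothed total variation flow, whose
contraction properties are classical \cite{BC}.  The map $R$ combines
it with several known ideas: the relation between total variation and
minimum cuts \cite{Chambolle}, the threshold encoding of labels
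\cite{Ishikawa,SF}, its agreement with $\LP$ for submodular and
supermodular terms \cite{KSRKT}, and isotonic projection \cite{Bach}.

Theorem~\ref{th:upper} applies a standard device, storing all the
iterates of an algorithm \cite{AV}, to an accelerated gradient method.
The main contribution of Section~\ref{sec:general} is the nearly
matching lower bound.  It encodes linear equations in the manner of
Pr\r{u}\v{s}a and Werner \cite{PW,PW2}.  Its coupling is inspired by
an idea of Lalley that was developed by Mester \cite{Mester}.

\section{Preliminaries}

We write $[x]_c=\max(-c,\min(x,c))$ and $\delta=p/q$.

Both $U$ and $R$ are built from one scalar diffusion.  Take a finite
set of nodes $v$ with sources $b_v\in\R$, symmetric capacities
$c_{vv'}\ge0$, symmetric signs $\sigma_{vv'}=\pm1$, and positive
masses $m_v\ge\sum_{v'}c_{vv'}$.  Define
\begin{equation}\label{eq:D}
  \lambda_{vv'}(u)=c_{vv'}\Big[\frac{\sigma_{vv'}u_{v'}-u_v}{\delta}\Big]_1,
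  \qquad
  (Du)_v=qu_v+\frac p{m_v}\Big(b_v+\sum_{v'}\lambda_{vv'}(u)\Big).
\end{equation}
The flux satisfies $|\lambda_{vv'}|\le c_{vv'}$ and
$\lambda_{v'v}=-\sigma_{vv'}\lambda_{vv'}$.

\begin{lemma}\label{lm:D}
  (Contraction) The map $D$ is a $q$-contraction for the norms
  $\sum_vm_v|u_v|$ and $\max_v|u_v|$.  If all signs are $+1$, it is
  non-decreasing in $u$ and $b$.
\end{lemma}

\begin{proof}
  Let $d=u-u'$.  Clipping is odd, non-decreasing and $1$-Lipschitz.
  Hence there are symmetric numbers $a_{vv'}\in[0,c_{vv'}]$ with
  \[
    m_v(Du-Du')_v=q\Big(m_v-\sum_{v'}a_{vv'}\Big)d_v
    +q\sum_{v'}a_{vv'}\sigma_{vv'}d_{v'}.
  \]
  Apart from the signs $\sigma_{vv'}$, the coefficients form a
  non-negative symmetric matrix whose row $v$ sums to $qm_v$.  All the
  claims follow.
\end{proof}

\section{Algorithm defined by $U$ (Diffusion of Labels)}\label{sec:U}

The first map diffuses the cost of each label separately.

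\begin{definition}
  With $c_{ij}=\frac12\min_{a\ne b}h_{ij}(a,b)$, let
  \[
    (U\varphi)_i(\tau)=pg_i(\tau)+q\varphi_i(\tau)+\sum_{j\in N(i)}c_{ij}
    \Big[\frac{q\varphi_j(\tau)}{\omega_j}-\frac{q\varphi_i(\tau)}{\omega_i}\Big]_p .
  \]
\end{definition}

We first check that $U$ has the properties proved for $T$ in \cite{FS}.

\begin{theorem}\label{th:U}
  For all costs, $U$ preserves order and is a $q$-contraction for the
  norms $\sum_{i,\tau}|\varphi_i(\tau)|$ and
  $\max_{i,\tau}|\varphi_i(\tau)|/\omega_i$.  Its unique fixed point
  $\bar\varphi$ is a non-negative factored lower bound.
\end{theorem}

\begin{proof}
  For each $\tau$, in the variables $\varphi_i(\tau)/\omega_i$, the
  map is $D$ with masses $\omega_i$, sources $g_i(\tau)$ and positive
  signs.  Lemma~\ref{lm:D} gives the first claim.  Since $U0\ge0$, all
  iterates from $0$ are non-negative, and so is $\bar\varphi$.

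  Put $u_i(a)=\bar\varphi_i(a)/\omega_i$.  The fixed point equation is
  \begin{equation}\label{eq:flow}
    \bar\varphi_i(a)=g_i(a)+\sum_{j\in N(i)}\lambda_{ij}(a),\qquad
    \lambda_{ij}(a)=c_{ij}\Big[\frac{u_j(a)-u_i(a)}\delta\Big]_1 .
  \end{equation}
  An edge contributes $\lambda_{ij}(x_i)+\lambda_{ji}(x_j)$ to
  $\sum_i\bar\varphi_i(x_i)$.  This is zero if $x_i=x_j$, and at most
  $2c_{ij}\le h_{ij}(x_i,x_j)$ otherwise.
\end{proof}

\subsection{Bounding the Minimum of $F$}

For the converse we assume that, for some $\kappa\ge1$,
\begin{equation}\label{eq:potts}
  h_{ij}(a,a)=0\quad\text{and}\quad\omega_{ij}\le2\kappa c_{ij}
  \qquad\forall\{i,j\}\in E,\ a\in L.
\end{equation}
Potts costs are the case $\kappa=1$.  The stereo model of \cite{FS}
has $\kappa=2$.  Let $B$ be the value of $\bar\varphi$, and set
\[
  \ell=1+\ln k,\qquad \varepsilon=B/W+\sqrt{\ell\delta},\qquad
  J=1+\lceil\log_2\max(1,1/\varepsilon)\rceil .
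\]

We construct a random labeling $x$.  Draw $\theta$ uniformly from
$[1,2]$ and let $t_r=2^r\theta\varepsilon$.  In round
$r=0,\dots,J-1$, go through the labels in a new uniformly random
order.  At the step for label $a$, assign $a$ to every unlabeled
vertex with $u_i(a)\le t_r$.  After the last round, each
\emph{leftover} vertex takes a label minimizing $\bar\varphi_i$.

Let $y_i=\min_au_i(a)$.  A vertex labeled in round $r\ge1$ has
$y_i>t_r/2$.  So every vertex has
$u_i(x_i)\le\max(2\varepsilon,2y_i)$, and
\begin{equation}\label{eq:Y}
  \sum_i\bar\varphi_i(x_i)\le2B+4\varepsilon W\le6\varepsilon W.
\end{equation}

An edge is \emph{separated} at a step if both endpoints were unlabeled
and exactly one of them, say $i$, receives the current label $a$.
Then $u_i(a)\le t_r<u_j(a)$, so $\lambda_{ij}(a)\ge0$.  We call the
edge \emph{weak} if $u_j(a)-u_i(a)<\delta$.  If it is not weak then
$\lambda_{ij}(a)=c_{ij}$.  Let $Y$ be the total capacity of the weak
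edges.

\begin{lemma}\label{lm:weak}
  $\E Y\le\varepsilon W$.
\end{lemma}

\begin{proof}
  Fix an edge $\{i,j\}$ and sort the labels by increasing
  $v(a)=\min(u_i(a),u_j(a))$.  Suppose that the $s$-th label $a$ makes
  the edge weak in round $r$.  Then $t_r\in[v(a),v(a)+\delta)$.  Also,
  $a$ comes first in that round among the first $s$ sorted labels,
  since otherwise an endpoint would already be labeled.  These events
  are independent, with probabilities at most
  $\delta/(2^r\varepsilon)$ and $1/s$.  Summing over $r$ and $s$, the
  edge is weak with probability at most
  $2\ell\delta/\varepsilon\le2\varepsilon$.  The total capacity is at
  most $W/2$.
\end{proof}

The next lemma uses conservation of cost.  It says that the beliefs
inside the labeled region pay for its boundary at all times.

\begin{lemma}\label{lm:boundary}
  Let $A$ be the set of labeled vertices after any step of any round,
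  and let $c(\partial A)$ be the capacity of the edges leaving $A$.
  Then
  \[
    \sum_{i\in A}g_i(x_i)+c(\partial A)\le\sum_{i\in A}\bar\varphi_i(x_i)+Y.
  \]
\end{lemma}

\begin{proof}
  Sum (\ref{eq:flow}) over $i\in A$ with $a=x_i$.  An edge inside $A$
  that was not separated has equal labels and contributes $0$.  A
  separated edge inside $A$ contributes at least $c_{ij}-c_{ij}=0$ if
  it is not weak, and at least $-c_{ij}$ if it is weak.  An edge
  leaving $A$ was separated when its inner endpoint was labeled.  It
  contributes $c_{ij}$ if it is not weak, and at least $0$ if it is
  weak.  The total is at least $c(\partial A)-Y$.
\end{proof}

\begin{theorem}\label{th:potts}
  Under (\ref{eq:potts}), for every graph and all local costs,
  \[
    B\le F^*\le\E F(x)\le22\,\kappa\ell J\Big(B+W\sqrt{\ell p/q}\Big).
  \]
\end{theorem}

\begin{proof}
  Let $A$ be the labeled set after step $s$ of round $r$.  By
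  (\ref{eq:Y}), the two lemmas and $\bar\varphi\ge0$, we have
  $\E\,c(\partial A)\le7\varepsilon W$.

  Condition on $\theta$ and on the unordered set of the first $s$
  labels of this round.  These determine $A$.  An edge separated at
  step $s$ leaves $A$, and its inner endpoint $i$ is labeled at that
  step.  For this to happen, exactly one of the $s$ labels must
  satisfy $u_i(a)\le t_r$, and that label must come last.  The
  conditional probability is at most $1/s$.  So the expected capacity
  separated at this step is at most $7\varepsilon W/s$, and over all
  steps it is at most $7\ell J\varepsilon W$.  By (\ref{eq:potts}),
  the separated edges have expected cost at most
  $14\kappa\ell J\varepsilon W$.

  A leftover vertex has $y_i>t_{J-1}\ge1$, so the sum of $\omega_i$
  over leftover vertices is at most $B$.  The edges between them
  therefore cost at most $B/2$.  All remaining edges have equal labels
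  and cost nothing.

  For a leftover vertex, (\ref{eq:flow}) gives
  $g_i(x_i)\le\bar\varphi_i(x_i)+\omega_i/2$.  Together with
  Lemma~\ref{lm:boundary} at the last step, this gives
  $\E\sum_ig_i(x_i)\le7\varepsilon W+B/2$.  Since $B\le\varepsilon W$,
  we conclude that $\E F(x)\le(14\kappa\ell J+8)\varepsilon W$.
\end{proof}

For small $p$ the guarantee is purely multiplicative.

\begin{corollary}
  Assume (\ref{eq:potts}) and $F^*>0$.  Let
  $M=C\kappa\ell\log(2+\kappa\ell W/F^*)$, where $C$ is a sufficiently
  large absolute constant.  If $\ell p/q\le(F^*/(2MW))^2$, then
  $F^*\le\E F(x)\le2MB$.
\end{corollary}

\begin{proof}
  If $\varepsilon\ge1$ then $J=1$.  Otherwise
  $F^*/W\le22\kappa\ell J\varepsilon=O(\kappa\ell\sqrt\varepsilon)$.
  In both cases $22\kappa\ell J\le M$.  The theorem then gives
  $F^*\le\E F(x)\le MB+F^*/2$, which implies the claim.
\end{proof}

\section{Algorithm defined by $R$ (Diffusion of Slopes)}\label{sec:R}

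The second map diffuses differences between consecutive labels.  Let
$L=\{0,\dots,k-1\}$.  For $1\le s<k$, let $z_s(a)=1$ if $a\ge s$ and
$z_s(a)=-1$ otherwise.  These functions and the constant $1$ form a
basis of $\R^L$.  We use nodes $v=(i,s)$ and write $z_v=z_s(x_i)$.

Expand each $h_{ij}$ in the product basis, and write the coefficient
of $z_vz_{v'}$ as $-\sigma_{vv'}c_{vv'}$ with $c_{vv'}\ge0$.  For
$v=(i,s)$ and $v'=(j,t)$ this means
\begin{equation}\label{eq:mixed}
  4\sigma_{vv'}c_{vv'}=h_{ij}(s-1,t)+h_{ij}(s,t-1)-h_{ij}(s,t)-h_{ij}(s-1,t-1).
\end{equation}
The cost $h_{ij}$ is \emph{submodular} if all these numbers are
non-negative, and \emph{supermodular} if all are non-positive.  For
signs $z,z',\sigma$ we have $-\sigma zz'=|z-\sigma z'|-1$.  Hence
$F(x)=\hat F(z)$, where
\[
  \hat F(z)=\sum_ia_i+\sum_vb_vz_v+\sum_{\{v,v'\}}c_{vv'}|z_v-\sigma_{vv'}z_{v'}| .
\]
Here $b_v$ collects the linear terms, and $a_i$ collects the constant
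from $g_i$ and half of the constant from each incident edge.  Let $D$
be the map (\ref{eq:D}) for these data, with masses
\[
  m_v=\sum_{v'}c_{vv'}+\frac{\omega_i}{2(k-1)}\qquad\text{for }v=(i,s).
\]
Let $\mathcal C$ be the cone of vectors $u$ with
$u_{i,1}\le\dots\le u_{i,k-1}$ for all $i$.  Let $\Pi$ be the
projection onto $\mathcal C$ for the inner product
$\langle u,u'\rangle=\sum_vm_vu_vu'_v$.  It is an isotonic regression
at each vertex and takes linear time.

\begin{definition}
  Write $\varphi_i=\alpha_i+\sum_sm_{i,s}u_{i,s}z_s$.  In these
  coordinates,
  \[
    R(\alpha,u)=(q\alpha+pa,\ \Pi Du).
  \]
\end{definition}

\begin{theorem}\label{th:R}
  For all costs, $R$ is a $q$-contraction for the norms
  $\sum_i|\alpha_i|+\sum_vm_v|u_v|$ and
  $\max(\norm\alpha_\infty,\norm u_\infty)$.  Its unique fixed point
  $\hat\varphi$ is a factored lower bound.
\end{theorem}

\begin{proof}
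  The map $\Pi$ is continuous and piecewise linear.  Each piece is the
  projection onto the span of a face of $\mathcal C$, which replaces
  blocks of entries by their weighted means.  So $\Pi$ expands neither
  norm, and Lemma~\ref{lm:D} gives the contraction property.

  At the fixed point, $\alpha=a$ and $u=\Pi(u+pe)$, where
  $m_ve_v=b_v+\sum_{v'}\lambda_{vv'}-m_vu_v$.  Projection onto a cone
  gives $\langle e,y\rangle\le0$ for all $y\in\mathcal C$.  By the
  symmetry of the flux, every real vector $z$ satisfies
  \begin{equation}\label{eq:identity}
    \hat F(z)-\sum_ia_i-\langle u,z\rangle=\langle e,z\rangle+
    \sum_{\{v,v'\}}\Big(c_{vv'}|z_v-\sigma_{vv'}z_{v'}|
    -\lambda_{vv'}\,(z_v-\sigma_{vv'}z_{v'})\Big).
  \end{equation}
  If $z$ encodes a labeling $x$, the left side is
  $F(x)-\sum_i\hat\varphi_i(x_i)$.  The right side is non-negative
  because $-z\in\mathcal C$ and $|\lambda_{vv'}|\le c_{vv'}$.
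\end{proof}

The same identity, evaluated at a fractional point, gives the converse.

\begin{theorem}\label{th:monge}
  Let $B$ be the value of $\hat\varphi$.
  \begin{enumerate}
  \item If every $h_{ij}$ is submodular or supermodular, then
    $\LP\le B+\frac12W\sqrt{p/q}$.
  \item If every $h_{ij}$ is submodular, then
    $F^*\le B+\frac12W\sqrt{p/q}$.
  \item In the second case, suppose that
    $F(x)>F(x^*)+W\sqrt{p/q}$ for all $x\ne x^*$.  Then $x_i^*$ is the
    unique minimizer of $\hat\varphi_i$ for every $i$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  The numbers (\ref{eq:mixed}) of one edge have a common sign and
  their sum telescopes.  So its capacities sum to at most
  $\omega_{ij}/2$.  Thus the total capacity is at most $W/2$ and the
  total mass is at most $2W$.

  Let $\eta=\sqrt\delta/2$ and $\zeta_v=-[u_v/\eta]_1$.  Equal entries
  of $u$ give equal entries of $\zeta$, so $u\pm t\zeta\in\mathcal C$
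  for small $t$.  Since $u=\Pi(u+pe)$, this implies
  $\langle e,\zeta\rangle=0$.

  For a pair of nodes put $d=\sigma_{vv'}u_{v'}-u_v$.  Then
  $\zeta_v-\sigma_{vv'}\zeta_{v'}$ lies between $0$ and $d/\eta$.  The
  term of this pair in (\ref{eq:identity}) is therefore at most
  $c_{vv'}(1-|d|/\delta)_+|d|/\eta\le c_{vv'}\delta/(4\eta)$.
  Similarly $u_v\zeta_v\le-|u_v|+\eta/4$.  As
  $B\ge\sum_ia_i-\sum_vm_v|u_v|$, we obtain
  \[
    \hat F(\zeta)\le B+\frac{W\delta}{8\eta}+\frac{W\eta}2
    =B+\frac12W\sqrt\delta .
  \]

  Let $\theta$ be uniform in $(-1,1)$, and let $x_i(\theta)$ be the
  number of $s$ with $\zeta_{i,s}>\theta$.  Since $\zeta_{i,s}$ is
  non-increasing in $s$, we have $z_s(x_i(\theta))=1$ exactly when
  $\zeta_{i,s}>\theta$.  Use the coupling $(x_i(\theta),x_j(\theta))$
  on submodular edges and $(x_i(\theta),x_j(-\theta))$ on the others.
  Then $\E z_v=\zeta_v$, and
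  $\E|z_v-\sigma_{vv'}z_{v'}|=|\zeta_v-\sigma_{vv'}\zeta_{v'}|$
  whenever $c_{vv'}>0$.  This is a point of the local polytope with
  cost $\hat F(\zeta)$, which proves the first claim.  If all edges
  are submodular then $\E F(x(\theta))=\hat F(\zeta)$, which proves
  the second.

  In the third case it follows that $x(\theta)=x^*$ with probability
  greater than $\frac12$.  The labeling is monotone in $\theta$, so
  this event is an interval of length greater than $1$, and it
  contains a neighborhood of $0$.  Hence no $u_v$ vanishes, and $x^*$
  is encoded by $z_v=-\operatorname{sign}u_v$.  This is the unique
  minimizer of each belief.
\end{proof}

\section{Algorithms for Arbitrary Costs}\label{sec:general}

We now consider all maps that share the basic properties of $T$.  Fix
$L$.  An instance consists of $G$, the costs, and an ordering of each
$N(i)$.  Its \emph{unwrapping} from $i$ is the tree of
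non-backtracking walks that start at $i$, together with these data.

\begin{definition}\label{df:local}
  A \emph{local map} $Z$ keeps a finite vector $s_i$ at each vertex.
  Its coordinates include a belief $\varphi_i$, and it has a norm with
  $|s_i|\ge\norm{\varphi_i}_\infty$.  The space, its norm and the
  update $(Zs)_i$ are determined by the unwrapping from $i$ to a fixed
  depth, where the update may also read the states on this tree.  The
  space and norm do not depend on $g$, and the update is continuous in
  $g$.

  Let $\norm s$ be either the \emph{sum norm} $\sum_i|s_i|$ or the
  \emph{maximum norm} $\max_i|s_i|$.  We call $Z$ \emph{admissible}
  if, for some $\gamma<1$, it is a $\gamma$-contraction on every
  instance and its fixed point satisfies (\ref{eq:valid}).  It has
  \emph{sensitivity} $\Lambda$ if
  \[
    \norm{Z_gs-Z_{g'}s}\le(1-\gamma)\Lambda\norm{g-g'},
  \]
  where costs are measured by $\norm\cdot_{\infty,1}$ or
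  $\norm\cdot_\infty$ respectively.  It \emph{preserves order} if it
  is coordinatewise non-decreasing in $s$ and $g$.
\end{definition}

By induction, sensitivity $\Lambda$ makes every iterate $Z^t0$, and
the fixed point, $\Lambda$-Lipschitz in $g$.  With uniform weights,
$T$ is admissible and has sensitivity $1$.  The maps $U$ and $R$ are
admissible and have sensitivity $k$ in their sum norms.  Both $T$ and
$U$ preserve order.

A standard argument with graph covers (see \cite{RT}) shows that $\LP$
is the right benchmark.

\begin{lemma}\label{lm:cover}
  The fixed point of an admissible map has value $B\le\LP$.
\end{lemma}

\begin{proof}
  Let $\mu$ be an optimal vertex of the local polytope, with common
  denominator $M$.  Make $M$ copies of each vertex $i$ and give label
  $a$ to $M\mu_i(a)$ of them.  For each edge, match the copies of its
  endpoints so that $M\mu_{ij}(a,b)$ pairs have labels $(a,b)$.  This
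  is a labeling of energy $M\cdot\LP$ on a cover of $G$.  The cover
  has the same unwrappings as $G$, so the fixed point lifts to it.
  Applying (\ref{eq:valid}) on each component gives
  $MB\le M\cdot\LP$.
\end{proof}

\subsection{Approaching the Linear Programming Bound}

\begin{theorem}\label{th:upper}
  For every $t\ge1$ there is an admissible map for the sum norm, with
  $\gamma=\frac12$ and sensitivity $2\cdot10^t$, such that on every
  instance
  \[
    \LP-B\le14W\sqrt{k\ln k}/t .
  \]
  One iteration takes $O(t|E|k^2)$ operations.
\end{theorem}

\begin{proof}
  Given a vector $\nu_{ij}\in\R^L$ for each ordered pair of neighbors,
  put
  \[
    g_i^\nu=g_i+\sum_{j\in N(i)}\omega_{ij}\nu_{ij},\qquad
    h^\nu_{ij}(a,b)=h_{ij}(a,b)-\omega_{ij}\big(\nu_{ij}(a)+\nu_{ji}(b)\big).
  \]
  The beliefs $\varphi_i^\nu=g_i^\nu+\frac12\sum_j\min h_{ij}^\nu$
  satisfy (\ref{eq:valid}).  Their value is
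  $\Phi(\nu)=\sum_i\min g^\nu_i+\sum_{\{i,j\}}\min h^\nu_{ij}$, and
  linear programming duality gives $\max\Phi=\LP$ \cite{Werner}.

  Some maximizer lies in the box $|\nu_{ij}(a)|\le1$.  Indeed, adding
  a constant to $\nu_{ij}$ or $\nu_{ji}$ does not change $\Phi$, so we
  may assume $\max\nu_{ji}=0$ and $\min h^\nu_{ij}=0$.  Now raise
  $\nu_{ij}$, and then $\nu_{ji}$, as far as $h^\nu_{ij}\ge0$ allows.
  This does not decrease $\Phi$, and it puts their entries in $[0,1]$
  and $[-1,1]$ respectively.

  Define $\Phi_\eta$ by replacing each minimum of a function $f$ with
  $-\vartheta\ln\sum e^{-f/\vartheta}$, where $\vartheta=\eta\omega_i$
  at vertices and $\vartheta=2\eta\omega_{ij}$ at edges.  Then
  $0\le\Phi-\Phi_\eta\le6\eta W\ln k$.  For the inner product with
  weights $\omega_{ij}$, the block $ij$ of $\nabla\Phi_\eta$ is the
  Gibbs distribution at $i$ minus the corresponding marginal of the
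  Gibbs distribution at $\{i,j\}$.  In a direction $v$, the second
  derivative of $-\Phi_\eta$ is
  \[
    \sum_i\frac{\operatorname{Var}(\sum_j\omega_{ij}v_{ij})}{\eta\omega_i}
    +\sum_{\{i,j\}}\frac{\omega_{ij}\operatorname{Var}(v_{ij}+v_{ji})}{2\eta}
    \le\frac2\eta\sum_{(i,j)}\omega_{ij}\norm{v_{ij}}_2^2 ,
  \]
  with variances taken under those distributions.  So the gradient has
  Lipschitz constant $2/\eta$.

  We use the accelerated method of \cite[Theorem 4.4]{FISTA}.  For
  fixed numbers $\beta_s\in[0,1)$ and $\nu^0=\nu^{-1}=0$, it computes
  \begin{equation}\label{eq:fista}
    \nu^{s+1}=\Big[y^s+\frac\eta2\nabla\Phi_\eta(y^s)\Big]_1,\qquad
    y^s=\nu^s+\beta_s(\nu^s-\nu^{s-1}).
  \end{equation}
  Its error after $t$ steps, relative to the maximum over the box, is
  at most twice the Lipschitz constant times the squared norm of a
  maximizer, divided by $(t+1)^2$.  The squared norm is at most $2Wk$.
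  Hence $\LP-\Phi(\nu^t)\le6\eta W\ln k+8Wk/(\eta t^2)$, and
  $\eta=\sqrt{k/\ln k}/t$ gives the stated error.

  Let the state be $(\nu^1,\dots,\nu^t,\varphi)$.  The map $Z$
  recomputes all the $\nu^s$ simultaneously by (\ref{eq:fista}) and
  replaces $\varphi$ by $\varphi^{\nu^t}$.  Its fixed point is the run
  just analyzed.  Write
  $\norm\nu=\sum_{(i,j)}\omega_{ij}\norm{\nu_{ij}}_\infty$, and let
  $\Delta$ denote the difference between two inputs or their outputs.
  A Gibbs distribution changes in $\ell_1$ by at most
  $\norm{\Delta f}_\infty/\vartheta$.  It follows that the new values
  satisfy
  \begin{align*}
    \norm{\Delta\nu^{s+1}}&\le2\norm{\Delta y^s}+\tfrac12\norm{\Delta g}_{\infty,1}
    \le4\norm{\Delta\nu^s}+2\norm{\Delta\nu^{s-1}}+\tfrac12\norm{\Delta g}_{\infty,1},\\
    \norm{\Delta\varphi}_{\infty,1}&\le2\norm{\Delta\nu^t}+\norm{\Delta g}_{\infty,1}.
  \end{align*}
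  For the sum norm
  $\norm\varphi_{\infty,1}+\sum_s10^{t+1-s}\norm{\nu^s}$, the map is
  therefore a $\frac12$-contraction and is $10^t$-Lipschitz in $g$.
\end{proof}

\subsection{A Lower Bound on the Error}

Next we show that the sensitivity in Theorem~\ref{th:upper} cannot be
much smaller, however close $\gamma$ is to $1$ and however large the
states are.

\begin{theorem}\label{th:barrier}
  There is an absolute constant $c>0$ with the following property.
  Let $k\ge3$ and let $Z$ be admissible for either norm.
  \begin{enumerate}
  \item If $Z$ has sensitivity $\Lambda\ge20$, some instance has
    $\LP-B\ge cW/(\log\Lambda\log\log\Lambda)$.
  \item If $Z$ preserves order, some instance has $\LP-B\ge cW$.
  \end{enumerate}
  The instances have maximum degree $5$.  For $k\ge5$ they can be
  taken to have Potts costs.
\end{theorem}

We construct two random instances with different values of $\LP$,
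which are almost indistinguishable from the point of view of any one
vertex.

\paragraph{The network.}
Fix $r\ge2$.  Take $2r$ \emph{gates} in a row, with four parallel
\emph{wires} between consecutive gates and four pendant wires at each
end.  Number the levels of wires from $-r$ to $r$.  Let $\Gamma$ be a
finite connected cover of this multigraph.  Such covers exist with
arbitrarily large girth, and we choose the girth later.  Each level of
$\Gamma$ has the same number $N$ of wires.  Those at levels $\pm r$
are the \emph{terminals}.

The $4\times4$ matrix $Q=\frac12\mathbf1\mathbf1^\top-I$ is
orthogonal, fixes $\mathbf1$, and has entries $\pm\frac12$.  Applying
it at each gate gives an orthogonal map $O_l$ from level $l$ to level
$l+1$.  Define $P_l$ for $-r\le l\le r$ by $P_0=I$ and
$P_{l+1}=O_lP_l$.  When the girth is large, the entry $(j,e)$ of
$P_{\pm r}$ is $\pm2^{-r}$ if a path with monotone levels joins the
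terminal $j$ to the wire $e$, and is zero otherwise.

\paragraph{The instance.}
Introduce one variable for each wire.  For a gate with lower wires
$a_1,\dots,a_4$ and upper wires $b_1,\dots,b_4$, introduce five more
variables and the nine equations
\begin{gather*}
  a_1+a_2=s_1,\qquad a_3+a_4=s_2,\qquad s_1+s_2=s_3,\qquad s_4+s_5=s_3,\\
  a_1+b_1=s_5,\qquad a_m+b_m=s_4\quad(1\le m\le4).
\end{gather*}
Let $\rho$ be the sum of their absolute residuals.  Each entry of
$b-Qa$ is a combination of the residuals with coefficients in
$[-1,1]$, so $\rho\ge\frac14\norm{b-Qa}_1$.  If $a\in[0,\frac14]^4$,
we can satisfy the first four equations in $[0,1]$ with $s_4=s_5$, and
then $\rho\le2\norm{b-Qa}_1$.

The graph $G$ has a vertex for each variable and each equation, and an
equation is joined to its three variables.  We use labels $1,2,3$ and
exclude any others by large local costs.  A variable is \emph{true} if
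it has label $1$.  For an equation $x+y=z$, the three edges compare
the truth of $x$, $y$ and $z$ with the events that the equation has
its label in $\{1\}$, $\{2\}$ and $\{1,2\}$ respectively.  A
disagreement costs $1$.  A terminal $j$ has local cost $2^r+\beta_j$
if it is true and $2^r$ otherwise, where $|\beta_j|\le2^r$.  Both $n$
and $W$ are $O(rN)$.

In the relaxation, let $\xi$ give the probability that each variable
is true.  The least cost of an edge is the absolute difference of the
two probabilities it compares.  Minimizing over the distribution at an
equation gives $|\xi_x+\xi_y-\xi_z|$.  After subtracting a constant
from $\LP$ and $B$, we therefore have
\begin{equation}\label{eq:LP}
  \LP(\beta)=\min_{0\le\xi\le1}\ \sum_{j\text{ terminal}}\beta_j\xi_j
  +\sum_{\text{gates}}\rho .
\end{equation}

For Potts costs, use large local costs to restrict equations to the
labels $\{1,2,3\}$ and variables to two new labels
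$\{\mathsf t,\mathsf f\}$, with $\mathsf t$ meaning true.  Subdivide
the three edges of each equation by vertices restricted to
$\{1,\mathsf f\}$, $\{2,\mathsf f\}$ and $\{3,\mathsf t\}$.  The
endpoints of each edge now share exactly one allowed label $a$.  Give
the edge Potts weight $2$, and add $1$ to the cost of $a$ at both
ends.  The combined cost is $2+|1_{x_i=a}-1_{x_j=a}|$.  Minimizing
over the new vertices recovers (\ref{eq:LP}) up to a constant.  The
rest of the proof applies to either construction.

\paragraph{The random costs.}
For the wires $e$ at level $0$, let $\theta_e$ be independent uniform
angles.  For $\alpha\in[0,\pi]$ put $z_e=\cos\theta_e$ and
$z'_e=\cos(\theta_e+\alpha)$.  With $K^2=4\ln(576r)$, define
\[
  \beta^\alpha=\frac{P_{-r}z}{4K}\ \text{ at level }-r,\qquad
  \beta^\alpha=-\frac{P_rz'}{4K}\ \text{ at level }r .
\]
Then $\norm{\beta^\alpha}_\infty\le2^r/4$.

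\begin{lemma}\label{lm:gap}
  $\E\,\LP(\beta^0)-\E\,\LP(\beta^\pi)\ge N/(128K^2)$.
\end{lemma}

\begin{proof}
  Every entry $X$ of $P_lz$ has mean $0$ and variance $\frac12$.
  Hoeffding's inequality gives $\Pr(|X|>x)\le2e^{-x^2/2}$.  With
  $\chi=2e^{-K^2/2}$, integration gives
  \[
    \E(|X|-K)_+\le\chi,\qquad \E\,X[X]_K\ge\tfrac12-2\chi\ge\tfrac14 .
  \]
  Let $\xi_l$ be the part of $\xi$ at level $l$, and put
  $d_l=\xi_{l+1}-O_l\xi_l$.

  For $\alpha=0$ the linear term in (\ref{eq:LP}) telescopes to
  $-\frac1{4K}\sum_l(P_{l+1}z)^\top d_l$.  The residuals contribute at
  least $\frac14\sum_l\norm{d_l}_1$.  Each of the $2rN$ entries of the
  $d_l$ has absolute value at most $\frac32$, so its combined
  contribution is at least $-\frac3{8K}(|X|-K)_+$.  Thus
  \[
    \E\,\LP(\beta^0)\ge-\frac{3rN\chi}{4K}.
  \]

  For $\alpha=\pi$ take $\xi_l=\frac18\mathbf1-\frac1{8K}[P_lz]_K$,
  whose entries lie in $[0,\frac14]$.  The linear term has expectation
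  at most $-N/(64K^2)$.  Without clipping, $d_l$ would vanish.  As
  $O_l$ has $\ell_1$ operator norm $2$, we get
  $\E\norm{d_l}_1\le3N\chi/(8K)$.  Thus
  \[
    \E\,\LP(\beta^\pi)\le-\frac N{64K^2}+\frac{3rN\chi}{2K}.
  \]
  Finally $9r\chi/(4K)\le1/(128K^2)$, because
  $576rKe^{-K^2/2}=Ke^{-K^2/4}\le1$.
\end{proof}

The next lemma shows that, seen from one vertex, a change in $\alpha$
amounts to an exponentially small change in each cost.

\begin{lemma}\label{lm:couple}
  Fix a radius, and let the girth of $\Gamma$ be sufficiently large in
  terms of this radius and $r$.  Let $\psi$ be a smooth function of
  the $\beta_j$ within this radius of a vertex of $G$.  Then
  \[
    \Big|\frac d{d\alpha}\E\,\psi(\beta^\alpha)\Big|
    \le2^{-r}\,\E\sum_j|\partial_j\psi(\beta^\alpha)| .
  \]
\end{lemma}

\begin{proof}
  Take a ball in $\Gamma$, centered at a gate $v$, that contains the
  relevant terminals and all their monotone paths to level $0$.  Its
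  radius can be bounded independently of $\Gamma$, so we may assume it
  is a tree.  Removing a level $0$ wire $e$ splits this tree in two.
  Let $A$ be the set of $e$ for which $v$ lies in the same part as the
  upper gate of $e$.

  Replace $\theta_e$ by $\theta_e-\alpha$ for $e\in A$.  This preserves
  the joint distribution of the angles.  Now $\alpha$ appears only in
  $z_e$ for $e\in A$, and only in $z'_e$ for $e\notin A$.

  Let $j$ be a relevant terminal at level $-r$.  If a monotone path
  joins $j$ to some $e\in A$, that path is an initial segment of the
  unique path from $j$ to $v$ in the tree.  So there is at most one
  such $e$.  Likewise, a relevant terminal at level $r$ is joined to
  at most one $e\notin A$.  Hence in each relevant $\beta_j$ at most
  one term depends on $\alpha$, and $|d\beta_j/d\alpha|\le2^{-r}$.
  Differentiate under the expectation, apply this bound, and undo the
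  substitution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:barrier}]
  Let $\psi_i(\beta)$ be the minimum of the belief at $i$ in $Z^t0$.
  Let $\Psi$ be $\sum_i\psi_i$ minus the constant removed in
  (\ref{eq:LP}).

  Apart from $\beta$, only finitely many unwrappings occur, and they
  do not depend on $\Gamma$.  By continuity and compactness,
  $|(Z0)_i|$ is bounded independently of $\Gamma$ and $\beta$.  The
  distance from $Z^t0$ to the fixed point is at most
  $\gamma^t\norm{Z0}/(1-\gamma)$.  So, for either norm, we can fix $t$
  independently of $\Gamma$ such that
  \begin{equation}\label{eq:trunc}
    |\Psi(\beta)-B(\beta)|\le2^{-r}N\qquad\text{for all }\beta.
  \end{equation}
  Each $\psi_i$ depends on a ball of fixed radius.  We now choose the
  girth as required by Lemma~\ref{lm:couple}.

  Convolution with a narrow smooth kernel preserves locality,
  monotonicity and Lipschitz bounds, and approximates the continuous
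  functions $\psi_i$ uniformly.  We may therefore treat them as smooth
  in the next two estimates.

  Suppose $Z$ has sensitivity $\Lambda$.  For the sum norm,
  $\sum_i|\partial_j\psi_i|\le\Lambda$ for every $j$.  For the maximum
  norm, $\sum_j|\partial_j\psi_i|\le\Lambda$ for every $i$.  In both
  cases the double sum is at most $\Lambda n$.  Summing
  Lemma~\ref{lm:couple} over $i$ gives
  \[
    \E\Psi(\beta^0)\le\E\Psi(\beta^\pi)+\pi2^{-r}\Lambda n .
  \]

  Suppose instead that $Z$ preserves order, so that
  $\partial_j\psi_i\ge0$.  Lemma~\ref{lm:couple}, applied to
  translates of $\psi_i$, shows that
  $\E\psi_i(\beta^\alpha+2^{-r}\alpha\mathbf1)$ is non-decreasing in
  $\alpha$.  Thus
  \[
    \E\Psi(\beta^0)\le\E\Psi(\beta^\pi+2^{-r}\pi\mathbf1).
  \]
  The shift increases $\LP$ by at most $2\pi2^{-r}N$.  In this case
  set $\Lambda=1$.

  In both cases, (\ref{eq:trunc}) and Lemma~\ref{lm:cover} give
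  \[
    \E B(\beta^0)\le\E\,\LP(\beta^\pi)+O(\Lambda r2^{-r})N ,
  \]
  with an absolute implied constant.  Take
  $r=\lceil2\log_2\Lambda\rceil+r_0$, where $r_0$ is a large absolute
  constant.  The error term is then at most $N/(256K^2)$.  By
  Lemma~\ref{lm:gap},
  \[
    \E\big(\LP(\beta^0)-B(\beta^0)\big)\ge\frac N{256K^2}
    =\Omega\Big(\frac W{r\log r}\Big).
  \]
  Some outcome attains this bound.
\end{proof}

Combining these results shows a sharp change between two and three
labels.

\begin{corollary}
  Let $e_k(\Lambda)$ be the infimum, over admissible maps for the sum
  norm with sensitivity $\Lambda$, of the supremum of $(\LP-B)/W$ over
  instances.  Then $e_2(\Lambda)=0$ for $\Lambda\ge2$.  For $k\ge3$ and
  $\Lambda\ge20$, there are absolute constants $c,C>0$ with
  \[
    \frac c{\log\Lambda\,\log\log\Lambda}\le e_k(\Lambda)\le
    \frac{C\sqrt{k\log k}}{\log\Lambda}.
  \]
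\end{corollary}

\begin{proof}
  For $k=2$, use Lemma~\ref{lm:cover} and let $p\to0$ in
  Theorem~\ref{th:monge}.  For $k\ge3$, use Theorem~\ref{th:barrier},
  and Theorem~\ref{th:upper} with
  $t=\lfloor\log_{10}(\Lambda/2)\rfloor$.
\end{proof}

\section{Conclusion and Future Work}

The convergence and lower bound properties established in \cite{FS}
are compatible with strong approximation guarantees.  For Potts,
binary and submodular models the guarantees need no additional state
and no change in the contraction factor, although they call for a
small $p$.  For general models, approaching $\LP$ is possible but
requires exponentially large sensitivity.  Several questions remain.

\begin{enumerate}
\item \emph{Logarithmic factors}.  We do not know whether an
  order-preserving map can achieve a constant ratio for Potts models,
  or whether the factor $\log\log\Lambda$ can be removed from
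  Theorem~\ref{th:barrier}.

\item \emph{Global weights}.  Definition~\ref{df:local} excludes
  weights computed from the whole instance.  Our lower bound does not
  apply to such weights.

\item \emph{Comparison on individual instances}.  We do not claim that
  the new fixed points dominate that of $T$ pointwise, and we have not
  compared the algorithms experimentally.
\end{enumerate}

\end{document}
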